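# A Shock Model Proof of the Posterior Theorem for Spatial Neutral to the Right Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** James obtained the posterior distribution of a spatial neutral to the right (NTR) process by means of a Poisson partition calculus. We give a short proof that needs only the Laplace functional of a Poisson random measure and the fact that its atoms occur at distinct times. Tossing coins at the atoms makes the sample a function of finitely many independent shocks, and this gives its marginal density. The posterior Laplace functional is the probability that one additional individual survives, so it can be read from the same density. The argument covers complete data, independent censoring and filtering, and semiparametric multiplicative intensity models with locally integrable hazards. As in James's theorem, the prior has no drift, and its mean cumulative hazard is continuous apart from finitely many fixed jumps at distinct times.

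*AMS subject classifications.* Primary 62G05; secondary 62F15, 60G55.

*Keywords and phrases.* Bayesian nonparametrics, neutral to the right processes, Poisson random measure, shock models, survival analysis.

## 1 Introduction

Doksum (1974) introduced NTR priors on the line and showed that the class is preserved by sampling. The posterior was described further by Ferguson (1974), and under right censoring by Ferguson and Phadia (1979) and Hjort (1990). Kim (1999) treated more general censoring by semimartingale methods, and Kim and Lee (2003) treated the Cox model.

James (2005a, 2006) extended these priors to pairs $(T,X)$ consisting of a time and a mark in a Polish space. His hazard is built from a Poisson random measure with intensity $\rho(du|s)\Lambda_0(ds,dx)$, where $u$ is the size of a jump and $\Lambda_0$ is continuous in time. His main theorem says that complete data multiply this intensity by $(1-u)^{Y(s)}$, where $Y(s)$ counts the individuals surviving beyond $s$. They also add one independent jump of explicit law at each distinct observation. This is Theorem 2 of James (2005a), whose numbering we follow, and Proposition 4.1 of James (2006). Theorem 4 of the former is the most general version, allowing filtering and covariates.

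James's proof combines an exponential change of measure with a partition form of the $n$-fold Palm formula; see James (2005b) for both. The second tool carries most of the work. It is a form of the multivariate Mecke equation [Last and Penrose (2017), Chapter 4]. The proof below uses neither tool. It also needs no induction on the sample size, discretization of time, martingale or strong Markov property. It has two steps.

1. Each individual tosses a coin at each atom and dies at its first head. An atom is coloured by the set of individuals who get heads there. The sample depends only on the first atom of each colour, and these finitely many atoms are independent. Multiplying their laws gives the marginal density.
2. An extra individual whose coin has head probability $1-e^{-f}$ survives with probability $e^{-N(f)}$. Hence the marginal density for $m+1$ individuals already contains the posterior for $m$.

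The ingredients have precedents. The shock model is that of Marshall and Olkin (1967). Its link with exchangeable unmarked NTR samples is known from Mai and Scherer (2009) and Mai, Schenk and Scherer (2016). Coins at the atoms form the Bernoulli process of Thibaux and Jordan (2007). Broderick, Wilson and Jordan (2018) derive posteriors by thinning when every coin is observed, which is not the case for survival data. Reading a Laplace transform as the probability of no catastrophe is van Dantzig's (1949) method of collective marks; see Runnenburg (1965).

The closest work is that of Dempsey and McCullagh (2017). They obtain the density of an unmarked sample from the Markov evolution of the risk set, and predictive laws as ratios of such densities. Brück (2025) studies multivariate NTR posteriors through conditional laws of min-infinitely divisible sequences. The contribution here is the proof formed by the two steps above, in particular the use of an extra individual with an *arbitrary* hazard to recover the whole posterior. The theorem itself is James's.

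Section 2 describes the model. Sections 3.1 and 3.2 contain the proof. Sections 3.3–3.5 recover James's statements.

## 2 Spatial NTR processes and multiplicative intensity models

Let $\mathcal X$ be a Polish space, $\mathcal S=(0,\infty)\times\mathcal X$ and $\mathcal W=(0,1]\times\mathcal S$. Points of $\mathcal W$ are written $w=(u,s,x)$, and $s$ is called the time of $w$. Let $N$ be a Poisson random measure on $\mathcal W$ with intensity
$$\nu(dw)=\rho(du|s)\Lambda_0(ds,dx),\qquad \int_0^1u\,\rho(du|s)=1.$$
We assume that $\Lambda_0(t)=\Lambda_0((0,t]\times\mathcal X)$ is finite and continuous in $t$. Continuity is what gives the prior survival function the form $e^{-\Lambda_0(t)}$ used by James. A prior with a finite upper endpoint is brought to this form by relabelling time. Fixed jumps are added in Section 3.5.

The measure $\nu$ is finite on each $\mathcal W_r=(1/r,1]\times(0,r]\times\mathcal X$. We use two basic facts [Kingman (1993); Last and Penrose (2017)].

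**(P1)** For measurable $f:\mathcal W\to[0,\infty]$,
$$E\,e^{-N(f)}=\exp\Big(-\int(1-e^{-f})\,d\nu\Big).$$
The law of a point process that is finite on each $\mathcal W_r$ is determined by its Laplace functional at functions $f$ vanishing outside some $\mathcal W_r$. The same holds jointly for finitely many such processes.

**(P2)** Almost surely no two atoms of $N$ have the same time. Indeed, given their number, the atoms in $\mathcal W_r$ are iid and their times have a continuous law.

The spatial NTR process $F$, its hazard measure $\Lambda$ and the associated process $Z$ are the following functions of $N$:
$$\Lambda(ds,dx)=\int_0^1u\,N(du,ds,dx),\qquad Z(ds,dx)=-\int_0^1\log(1-u)\,N(du,ds,dx),$$
$$F(dt,dx)=\Big[\prod_{w\in N:\,s<t}(1-u)\Big]\Lambda(dt,dx).\tag{1}$$
It therefore suffices to find the posterior distribution of $N$.

All the data structures considered by James fit one model. Let $h_1,\dots,h_m:\mathcal W\to[0,1]$ be measurable, with
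$$\int_{\{s\le t\}}h_i\,d\nu<\infty\qquad\text{for all }t<\infty.\tag{2}$$
Given $N$, the pairs $(T_i,X_i)$ are independent with laws
$$F_i(dt,dx)=\Big[\prod_{w\in N:\,s<t}(1-h_i(w))\Big]\int_0^1h_i(u,t,x)\,N(du,dt,dx).\tag{3}$$
The remaining mass, $\prod_{w\in N}(1-h_i(w))$, goes to the outcome $T_i=\infty$, for which no mark is recorded. The choice $h_i(w)=u$ gives $F_i=F$.

By (P2), equal finite times carry equal marks. The sample $D$ can thus be recorded as its distinct finite times $T_1^*<\dots<T_k^*$, their marks $X_j^*$, and the death sets $E_j=\{i:T_i=T_j^*\}$. Let $\lambda$ be the measure on samples which, for each sequence $(E_1,\dots,E_k)$ of disjoint nonempty sets, equals $\prod_j\Lambda_0(dt_j^*,dx_j^*)$ on $t_1^*<\dots<t_k^*$. For $k=0$ it is a unit mass. Finally, define the following quantities from the sample:
$$Q(w)=\prod_{i:\,T_i>s}(1-h_i(w)),\qquad K_j(u)=\Big(Q\prod_{i\in E_j}h_i\Big)(u,T_j^*,X_j^*),\qquad \kappa_j=\int_0^1K_j(u)\,\rho(du|T_j^*).\tag{4}$$

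## 3 Posterior analysis

### 3.1 The marginal distribution

**PROPOSITION 1.** *In the model of Section 2, under (2), the sample has $\lambda$-density*
$$L(D)=\exp\Big(-\int(1-Q)\,d\nu\Big)\prod_{j=1}^k\kappa_j.\tag{5}$$

PROOF. *Coins.* Given $N$, let each individual $i$ toss a coin at each atom $w$, with head probability $h_i(w)$, all tosses being independent. By (2) there are almost surely finitely many heads before any finite time. Let $(T_i,X_i)$ be the time and mark of the first atom at which $i$ gets a head, with $T_i=\infty$ if there is none. Its conditional law is exactly (3).

Call the set $A\subseteq\{1,\dots,m\}$ of individuals who get heads at $w$ the *colour* of $w$. Colour $A$ has probability
$$p_A(w)=\prod_{i\in A}h_i(w)\prod_{i\notin A}(1-h_i(w)).$$
The atoms of the different colours form independent Poisson random measures $N_A$ with intensities $p_A\nu$. This is the colouring theorem, and it follows from (P1) since $\sum_Ap_A=1$:
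$$E\,e^{-\sum_AN_A(f_A)}=E\prod_{w\in N}\sum_Ap_A(w)e^{-f_A(w)}=\prod_A\exp\Big(-\int(1-e^{-f_A})\,p_A\,d\nu\Big).$$

*Shocks.* From now on colours are nonempty. Let $(\tau_A,\xi_A)$ be the time and mark of the first atom of colour $A$, with $\tau_A=\infty$ if there is none. These pairs are independent, and $T_i=\min_{A\ni i}\tau_A$. Put
$$G_A(ds,dx)=\Big[\int_0^1p_A(u,s,x)\,\rho(du|s)\Big]\Lambda_0(ds,dx).$$
Then $G_A(t)=G_A((0,t]\times\mathcal X)$ is finite for finite $t$, and continuous. We have
$$P(\tau_A\ge t)=e^{-G_A(t)}\quad(0<t\le\infty),\qquad P(\tau_A\in dt,\ \xi_A\in dx)=e^{-G_A(t)}G_A(dt,dx).\tag{6}$$
The first formula is a Poisson void probability. For the second, split $N_A$ according to whether the mark lies in a Borel set $B$. The two parts have independent first times, with continuous survival functions $e^{-G'}$ and $e^{-G''}$, where $G'(dt)=G_A(dt,B)$ and $G'+G''=G_A$. Hence $P(\tau_A\in dt,\ \xi_A\in B)=e^{-G''(t)}e^{-G'(t)}G'(dt)$, as claimed.

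*The density.* Fix a possible sample, with individual times $t_i$, death sets $E_j$ and distinct points $(t_j^*,x_j^*)$. Put $\sigma_A=\max_{i\in A}t_i$, and let $\mathcal A_j$ be the family of colours $A$ with
$$E_j\subseteq A\subseteq\{i:t_i\le t_j^*\}.$$
Every $A\in\mathcal A_j$ has $\sigma_A=t_j^*$, so these families are disjoint. The sample takes the fixed value if and only if there are $A_1\in\mathcal A_1,\dots,A_k\in\mathcal A_k$ such that
$$(\tau_{A_j},\xi_{A_j})=(t_j^*,x_j^*)\ \text{ for all }j,\qquad \tau_A\ge\sigma_A\ \text{ for every other colour }A.\tag{7}$$

For necessity, take $A_j$ to be the colour of the atom at time $t_j^*$. It belongs to $\mathcal A_j$, and that atom is the first of its colour because the members of $E_j$ had no earlier head. Also $\tau_A\ge T_i$ whenever $i\in A$.

For sufficiency, (7) gives $\tau_A\ge\sigma_A$ for all colours, so $T_i\ge t_i$ for all $i$. If $i\in E_j$, the first atom of colour $A_j$ gives equality and supplies the mark $x_j^*$.

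By (P2), different choices of $(A_1,\dots,A_k)$ give disjoint events. Now apply independence and (6). Every colour $A$ contributes the factor $e^{-G_A(\sigma_A)}$, and $A_j$ contributes in addition $G_{A_j}(dt_j^*,dx_j^*)$. Summing over the choices, the law of the sample is
$$\exp\Big(-\sum_AG_A(\sigma_A)\Big)\prod_{j=1}^k\ \sum_{A\in\mathcal A_j}G_A(dt_j^*,dx_j^*).\tag{8}$$
Both sums are evaluated by looking at the coins of one atom:
$$\sum_{A:\,\sigma_A>s}p_A(w)=1-Q(w),\qquad \sum_{A\in\mathcal A_j}p_A(u,t_j^*,x_j^*)=K_j(u).$$
The first is the chance that some individual with $t_i>s$ gets a head. The second is the chance that all of $E_j$ get heads and all individuals with $t_i>t_j^*$ get tails. Integrating the first identity against $\nu$ and the second against $\rho(du|t_j^*)$ turns (8) into $L\,d\lambda$. $\square$

### 3.2 The posterior distribution

Since $L$ is a probability density, $0<L(D)<\infty$ almost surely. In particular $0<\kappa_j<\infty$ almost surely.

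**THEOREM 1.** *In the model of Section 2, under (2), the conditional law of $N$ given $D$ is the law of*
$$N^*=N'+\sum_{j=1}^k\delta_{(J_j,T_j^*,X_j^*)},$$
*where, given $D$, the terms $N',J_1,\dots,J_k$ are independent, $N'$ is a Poisson random measure with intensity $Q\nu$, and*
$$P(J_j\in du\mid D)=\kappa_j^{-1}K_j(u)\,\rho(du|T_j^*).$$

PROOF. Let $f\ge0$ be measurable and vanish outside some $\mathcal W_r$. Add an individual $0$ with $h_0=1-e^{-f}$, which satisfies (2). Given $N$, this individual is independent of $D$, and $T_0=\infty$ with probability $e^{-N(f)}$. So for every measurable set $B$ of samples,
$$E\big[e^{-N(f)};\,D\in B\big]=P(D\in B,\ T_0=\infty).\tag{9}$$

Compute the right side by applying Proposition 1 to the $m+1$ individuals. On $\{T_0=\infty\}$ the new individual is always at risk and belongs to no death set. The only change in (4) and (5) is therefore that $Q$ becomes $e^{-f}Q$. The resulting density is at most $L$, so it vanishes where $L$ does. Since $1-e^{-f}Q=(1-Q)+(1-e^{-f})Q$, elsewhere it equals
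$$L(D)\cdot\exp\Big(-\int(1-e^{-f})\,Q\,d\nu\Big)\prod_{j=1}^k\int_0^1e^{-f(u,T_j^*,X_j^*)}\,\frac{K_j(u)\,\rho(du|T_j^*)}{\kappa_j}.$$
The factor multiplying $L(D)$ is $E[e^{-N^*(f)}\mid D]$. Thus (9) reads
$$E\big[e^{-N(f)};\,D\in B\big]=E\big[e^{-N^*(f)};\,D\in B\big].$$
By (P1), the finite measures $P(N\in\cdot\,,D\in B)$ and $P(N^*\in\cdot\,,D\in B)$ coincide for every $B$. This is the assertion. $\square$

The posterior laws of $\Lambda$, $Z$ and $F$ are obtained by substituting $N^*$ for $N$ in (1). In particular, the posterior hazard is
$$\Lambda^*(ds,dx)=\int_0^1u\,N'(du,ds,dx)+\sum_{j=1}^kJ_j\,\delta_{(T_j^*,X_j^*)}(ds,dx),$$
and the posterior of $F$ is the spatial NTR process with this hazard.

### 3.3 Complete data

Take $m=n$ and $h_i(w)=u$. Suppose $\Lambda_0(\infty)=\infty$, so that $F$ is almost surely a probability measure and every $T_i$ is finite. Write $Y_n(s)=\sum_iI\{T_i>s\}$ and $e_j=|E_j|$.

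**Corollary 3.1.** *Under these conditions, given an iid sample of size $n$ from $F$, the posterior of $N$ is the law of $N^*$, where $N'$ has intensity $(1-u)^{Y_n(s)}\rho(du|s)\Lambda_0(ds,dx)$ and*
$$P(J_j\in du\mid D)\propto u^{e_j}(1-u)^{Y_n(T_j^*)}\rho(du|T_j^*).$$

PROOF. In (4), $Q(w)=(1-u)^{Y_n(s)}$ and $K_j(u)=u^{e_j}(1-u)^{Y_n(T_j^*)}$. $\square$

This is James's Theorem 2, and $n=1$ is his Theorem 1. Formula (5) becomes his marginal distribution (28).

### 3.4 Filtering and semiparametric models

Let $C_i(s)\in\{0,1\}$ indicate the times at which individual $i$ is under observation. The filters are independent of the rest of the model, and we condition on them. Right censoring at $c_i$ corresponds to $C_i=I_{(0,c_i]}$, and additional left truncation at $v_i$ corresponds to $C_i=I_{(v_i,c_i]}$. An individual whose death is not seen is recorded as $T_i=\infty$, with $C_i$ indicating the times at which it was seen to be at risk.

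Let $\beta$ be a parameter with prior $\pi$, independent of $N$. Let $g_i(u,\beta)\in[0,1]$ be measurable functions such that, for every $\beta$,
$$h_i(w)=C_i(s)\,g_i(u,\beta)$$
satisfies (2). Put $Y_i^c(s)=C_i(s)I\{T_i>s\}$. By (3), the likelihood given $(N,\beta)$ is
$$\prod_{i=1}^m\prod_{w\in N}(1-g_i(u,\beta))^{Y_i^c(s)}\ \prod_{i:\,T_i<\infty}\int_0^1g_i(u,\beta)\,N(du,dT_i,dX_i).$$
This is James's likelihood (37), with $g_i$ in place of his $h_i$.

**Corollary 3.2.** *In this model put $Q_\beta(u,s)=\prod_{i=1}^m(1-g_i(u,\beta))^{Y_i^c(s)}$. Given $(D,\beta)$, the posterior of $N$ is the law of $N^*$, where $N'$ has intensity $Q_\beta(u,s)\rho(du|s)\Lambda_0(ds,dx)$ and*
$$P(J_j\in du\mid D,\beta)\propto Q_\beta(u,T_j^*)\prod_{i\in E_j}g_i(u,\beta)\ \rho(du|T_j^*).$$
*Moreover $\pi(d\beta\mid D)\propto L(D|\beta)\,\pi(d\beta)$, where $L(D|\beta)$ is given by (5).*

PROOF. Apply Theorem 1 for fixed $\beta$, noting that $C_i(T_i)=1$ almost surely when $T_i$ is finite. The dominating measure $\lambda$ in Proposition 1 does not depend on $\beta$, so the last statement is Bayes's formula. $\square$

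This is James's Theorem 4, and $g_i(u,\beta)=u$ gives his Theorem 3. For the Cox model with covariates $\mathbf M_i$, take $g_i(u,\beta)=1-(1-u)^{\theta_i}$, where $\theta_i=\exp(\beta^T\mathbf M_i)$. Condition (2) then holds because $g_i\le\max(1,\theta_i)\,u$.

### 3.5 Priors with fixed jumps

Suppose the prior has, besides the atoms of $N$, finitely many atoms $(U_l,s_l,z_l)$. The points $(s_l,z_l)\in\mathcal S$ are fixed and have distinct times. The $U_l$ have laws $H_l$ on $[0,1]$ and are independent of each other and of $N$. Extend $h_i$ by zero at $u=0$, and include the new atoms in (3).

Let $E_l'=\{i:T_i=s_l\}$, which may be empty, and reserve $E_j$ and $(T_j^*,X_j^*)$ for deaths at other times. With $Q$ as in (4), put
$$K_l'(u)=\Big(Q\prod_{i\in E_l'}h_i\Big)(u,s_l,z_l).$$

**Proposition 3.1.** *For this prior, under (2), the posterior of $N$ is as in Theorem 1. Given $D$, the $U_l$ are independent of each other and of $N$, with laws proportional to $K_l'(u)H_l(du)$.*

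PROOF. Toss coins at the fixed atoms too. Their colours, which may be empty, are independent of each other and of the $N_A$. Almost surely $N$ has no atom at any time $s_l$.

In (7) add the condition that, for each $l$, the colour of the $l$th fixed atom contains $E_l'$ and is contained in $\{i:t_i\le s_l\}$. The same verification shows that the enlarged event describes the sample. The added conditions multiply (5) by $\prod_l\int K_l'\,dH_l$, with $\lambda$ now also summing over the sets $E_l'$.

In the proof of Theorem 1, give individual $0$ the head probability $1-e^{-a_lU_l}$ at the $l$th fixed atom, where $a_l\ge0$. The left side of (9) becomes $E[e^{-N(f)-\sum_la_lU_l};\,D\in B]$. The factor multiplying the marginal density gains the term
$$\prod_l\frac{\int e^{-a_lu}K_l'(u)\,H_l(du)}{\int K_l'(u)\,H_l(du)}.$$
Uniqueness of the joint Laplace transform completes the proof. $\square$

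For $h_i(w)=u$ this is the result of Section 4.6 of James (2005a).
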